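# The 2-Wasserstein Distance Embeds into Hilbert Space with Subpolynomial Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

The $1$-Wasserstein distance embeds into $\ell_1$ with logarithmic distortion, which makes it possible to sketch distributions and to search among them. For the $2$-Wasserstein distance, the known embeddings lose a fixed power of the resolution. We show that this loss can be avoided. For arbitrary distributions on $[0,1]^d$, we construct a map $\Phi$ into Hilbert space with
$$W_2(\mu,\nu)^{1+o(1)}\le\|\Phi(\mu)-\Phi(\nu)\|\le W_2(\mu,\nu),$$
where $o(1)$ tends to zero with the distance. For $d\ge3$, no bi-Lipschitz embedding exists.

The construction works over every compact metric space. It gives (1) distortion $n^{o(1)}$ for $n$-point sets in any metric space of polynomial size and aspect ratio, (2) similar embeddings of $W_p^{p/2}$ and of the square root of the robust partial $p$-Wasserstein (RPW) distance for $1\le p\le2$, and (3) constant-size sketches with approximation $n^{o(1)}$ for these distances. For $p>2$, such sketches do not exist even on the line.

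## 1 Introduction

Let $(\mathcal X,c)$ be a compact metric space of diameter at most $1$. For probability distributions $\mu,\nu$ on $\mathcal X$, the *$p$-Wasserstein distance* is
$$W_p(\mu,\nu)=\min_\gamma\Big(\int c(x,y)^p\,d\gamma(x,y)\Big)^{1/p},$$
where $\gamma$ ranges over transport plans with marginals $\mu$ and $\nu$. Let $W_{p,1-\varepsilon}$ be the same minimum over partial plans of mass $1-\varepsilon$. Raghvendra, Shirzadian and Zhang (2024) introduced the metric $(p,k)$-RPW,
$$\Pi_{p,k}(\mu,\nu)=\inf\{\varepsilon\ge0: W_{p,1-\varepsilon}(\mu,\nu)\le k\varepsilon\},$$
to combine the geometric sensitivity of $W_2$ with robustness to noise. They used it to rank the images of a database against a query.

Such a ranking solves one transport problem for each pair of distributions. One would prefer to represent each distribution once, by a vector, and then compare vectors. For $p=1$ this is possible. Charikar (2002) and Indyk and Thaper (2003) embedded $W_1$ into $\ell_1$ with logarithmic distortion; see Naor and Schechtman (2007) and Gartland and Ostrovskii (2026) for lower bounds.

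Much less is known for $p=2$. On the line, the quantile function is an isometry into $L^2$. For densities bounded above and below, $W_2$ is comparable to a negative Sobolev norm (Peyre, 2018). On the other hand, Andoni, Naor and Neiman (2016, 2018) proved that $W_2$ over $\mathbb R^3$ has no bi-Lipschitz Hilbert embedding, and no sketch of constant size and constant approximation. Their obstruction grows slowly with the size of the instance, so it leaves room for an analogue of the embedding of $W_1$.

The constructions available for general distributions do not provide one. Linearized optimal transport (Wang et al., 2013) is bi-Hölder (Delalande and Mérigot, 2023), and a recent preprint identifies its optimal exponent as $1/3$ (OpenAI, 2026). Bi-Hölder bounds also hold for the sliced Wasserstein embedding (Bonnotte, 2013) and other classical embeddings (Letrouit and Mérigot, 2026). On distances larger than $\delta$, these bounds give distortion $\delta^{-\Theta(1)}$. We know of no earlier bound below a fixed power of $1/\delta$, even in the plane. This raises the following question.

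*Can the $2$-Wasserstein distance between arbitrary distributions be represented by a Hilbert space distance without a polynomial loss?*

**Our Results:** We show that it can.

**Theorem 1.1.** *Let $0<\delta\le10^{-4}$, and suppose that $N$ balls of radius $\delta^3$ cover $\mathcal X$. Put $L=\log(1/\delta)$ and $\lambda=\log\log(N/\delta)$. There is a map $\Phi$ from the probability distributions on $\mathcal X$ into a Hilbert space such that $\|\Phi(\mu)-\Phi(\nu)\|\le W_2(\mu,\nu)$ for all $\mu,\nu$, and*
$$\|\Phi(\mu)-\Phi(\nu)\|\ge W_2(\mu,\nu)/D\qquad\text{whenever } W_2(\mu,\nu)\ge\delta .$$
*Here $D=\exp\big(C(L^{3/4}\lambda^{1/4}+\lambda)\big)$ and $C$ is an absolute constant.*

In particular, $D=\delta^{-o(1)}$ whenever $\log N=\delta^{-o(1)}$. The theorem has the following consequences.

- *Optimal Hölder exponent:* A single $1$-Lipschitz embedding of the distributions on $[0,1]^d$ has an inverse that is Hölder with every exponent below $1$. See Corollary 5.1.
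- *Point sets:* Uniform distributions on $n$ points of any metric space of polynomial size and aspect ratio embed with distortion $n^{o(1)}$. See Corollary 5.1.
- *Robust distances:* For $1\le p\le2$, the theorem extends to $W_p^{p/2}$ and $\Pi_{p,k}^{1/2}$. See Theorem 5.2.
- *Sketching:* At polynomial resolution, $W_p$ and $(p,1)$-RPW have constant-size sketches with subpolynomial approximation exactly when $p\le2$. See Corollary 5.3 and Lemma 5.4.

The proof has three steps. In Section 2, a convex program attaches to each $\mu$ a hierarchy of ground metrics that varies stably with $\mu$. In Section 3, this hierarchy yields test functions whose integrals against $\mu-\nu$ estimate $W_2(\mu,\nu)$. The test functions depend on $\mu$, so their integrals cannot serve directly as coordinates. In Section 4, we recover these integrals as the phases of complex positive definite kernels.

Several ingredients adapt earlier ideas. The hierarchy is inspired by length-constrained expander decompositions (Haeupler, Räcke and Ghaffari, 2022) and boundary-linked expander hierarchies (Goranci et al., 2021). Lemma 3.1 uses Lipschitz truncation (Acerbi and Fusco, 1984). Storing information in a phase is related to the negative-type metric on the Heisenberg group of Lee and Naor (2006). The balance between recursion depth and loss per level resembles that of Ostrovsky and Rabani (2007).

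### 1.1 Notations

The letter $C$ denotes an absolute constant that may change between occurrences. When comparing $\mu$ and $\nu$, we mark objects built from $\nu$ with a prime.

For nonnegative vectors, $|a|$ is the total mass and $\mathrm{He}(a,a')=\sum_s(\sqrt{a_s}-\sqrt{a'_s})^2$. For $w>0$ and $t\in\mathbb C$, let
$$\mathrm{Hub}_w(t)=\frac{|t|^2}{w+|t|}.$$
This function is $1$-Lipschitz in $t$ and is within a factor $2$ of $\min\{|t|^2/w,|t|\}$. Markov matrices act on functions to their right and on measures to their left. The unit mass at $v$ is $\mathbf 1_v$.

## 2 A Hierarchy Adapted to a Distribution

We first enlarge the ground space so that mass can move continuously. Embed $\mathcal X$ isometrically in a Banach space, and let $\Omega$ be the union of all segments between points of $\mathcal X$. This set is compact and has diameter at most $1$.

Let $r_0$ be the power of two in $[8\delta^3,16\delta^3)$, and let $V$ be a maximal $r_0$-separated subset of $\Omega$. Since $2N^2\delta^{-3}$ balls of radius $2\delta^3$ cover $\Omega$, we have $|V|\le2N^2\delta^{-3}$.

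Fix a distribution $\mu_*$ with support $\Omega$. We work in the class $\mathcal P_*$ of distributions
$$\tilde\mu=(1-\delta^2/16)\mu+(\delta^2/16)\mu_*,$$
where $\mu$ is any distribution on $\Omega$. We omit the tilde until the end of Section 4.

Let $\Lambda=C_0\log(N/\delta)$ for a large absolute constant $C_0$. Let $M$ be the least power of two with $\log M\ge\sqrt{L\log\Lambda}+\log\Lambda$. Define
$$\log K=\sqrt{L\log M}+\log M,\qquad J=\lceil4L/\log K\rceil,\qquad h_l=r_0^2M^l,$$
and let $m$ be the largest integer with $h_m\le1$. These choices give
$$\Lambda\le M\le K,\quad \Lambda^m\le M^6,\quad M^J\le K^5,\quad (2/K)^J\le\delta^2,\quad 7|V|^3K^J\le e^\Lambda. \tag{1}$$
Moreover, $\log K\le C(L^{3/4}\lambda^{1/4}+\lambda)$. It therefore suffices to prove Theorem 1.1 with $D=K^C$. We can afford to lose $M^C$ at each of $J$ levels, but $K^C$ only a bounded number of times.

Sums over $r$ range over the powers of two in $[r_0,2]$, which we call *scales*. Sums over $h$ range over the powers of two in $[r_0^2,128]$. Both ranges have at most $\Lambda$ elements, and $J+1,\,m+2\le\Lambda$.

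### 2.1 Cells

For $r\le1$, let $b_r(x,\cdot)$ be the probability vector on $V$ proportional to $(2r-c(x,v))_+^{2\Lambda}$. Let $b_2(x,\cdot)$ be uniform.

A *cell* is a triple $\Box=(r,v,\hat v)$, with $r\le1$ and $v,\hat v\in V$, such that
$$\phi_\Box(x)=b_r(x,v)\,b_{2r}(x,\hat v)$$
is not identically zero. The cell *contains* the points where $\phi_\Box>0$. These points are within $2r$ of $v$ and within $4r$ of $\hat v$. We write $r_\Box=r$ and $\nabla_\Box g=g(v)-g(\hat v)$. Then
$$\sum_{r_\Box=r}\phi_\Box=1,\qquad \sum_{r_\Box=r}(\nabla_\Box g)\,\phi_\Box=b_rg-b_{2r}g. \tag{2}$$
The *weight* of a cell is $w_\Box=r_\Box^2\int\phi_\Box\,d\mu$. It is bounded away from zero on $\mathcal P_*$.

**Lemma 2.1.** *The maps $x\mapsto(\sqrt{b_r(x,v)})_v$ and $x\mapsto(\sqrt{\phi_\Box(x)})_{r_\Box=r}$ are $C\Lambda/r$-Lipschitz into $\ell_2$. The cell weights satisfy $\mathrm{He}(w,w')\le\Lambda^CW_2(\mu,\nu)^2$.*

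### 2.2 The Metrics

For a vector $u$ with one entry $u_\Box\in[0,1]$ per cell, define
$$\rho_u=8r_0+\sum_\Box r_\Box u_\Box\phi_\Box,\qquad \|u\|_w^2=\sum_\Box w_\Box u_\Box^2.$$
We have $\rho_u\le3$. By Lemma 2.1, the Lipschitz constant of $\rho_u$ is at most $C\Lambda^2\le\Lambda^3/20$. By the Cauchy–Schwarz and Jensen inequalities,
$$\int(\rho_u-\rho_{u'})^2\,d\mu\le\Lambda\|u-u'\|_w^2. \tag{3}$$

Let $d_u$ be the shortest-path metric of the complete graph on $V$ in which the edge $vz$ has length
$$c(v,z)\big(\rho_u(v)+\rho_u(z)+c(v,z)\big).$$
Its nonzero values lie in $[r_0^2,7]$. Each distance is concave and nondecreasing in $u$. Set
$$Y_h(v;u)=1+\log\sum_{z\in V}e^{-d_u(v,z)/h}\in[1,\Lambda].$$

Let $\mathcal U$ be the set of sequences $\mathbf u=(u_1,\dots,u_J)$ with $1\ge u_1\ge\dots\ge u_J\ge0$ entrywise. Put $\theta(s)=\min\{1,(s-1)_+\}$. Given $\mu$ and $\mathbf u$, define measures on $V$ by
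$$\begin{aligned}
\tau_0(v)&=\frac1{|V|}+\sum_rr^2\int b_r(x,v)\,d\mu(x),\\
\tau_j(v)&=\frac{\tau_{j-1}(v)}K+\sum_rr^2\int b_r(x,v)\,\theta\big(\rho_{u_j}(x)/r\big)^2\,d\mu(x).
\end{aligned}\tag{4}$$
They satisfy $|\tau_j|\le7$, $\tau_j(v)\ge K^{-J}/|V|$ and $\tau_{j-1}\le K\tau_j$. Let $S_\mu(\mathbf u)$ be the minimizer over $\mathbf y\in\mathcal U$ of the strictly convex function
$$\sum_{j=1}^J\Big(\|y_j\|_w^2+\eta\sum_{h,v}\tau_j(v)\,Y_h(v;y_j)^2\Big). \tag{5}$$
The second term rewards stretching the ground space, and the first charges for stretching it where $\mu$ has mass.

We use a fixed point $\mathbf u$ of $S_\mu$. Write $\rho_j=\rho_{u_j}$ and $d_j=d_{u_j}$, both of which decrease with $j$. Let $P_{j,h}(v,\cdot)$ be the probability vector proportional to $e^{-d_j(v,\cdot)/h}$.

**Lemma 2.2.** *For $\eta=\Lambda^{-C}$ with $C$ large enough, $S_\mu$ has a unique fixed point. It satisfies $|\tau_J|\le C\Lambda\delta^2$. The fixed points for $\mu$ and $\nu$ satisfy*
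$$\sum_j\|u_j-u'_j\|_w^2+\sum_j\mathrm{He}(\tau_j,\tau'_j)+\sum_{j,h,v}\tau_j(v)\,\mathrm{He}\big(P_{j,h}(v,\cdot),P'_{j,h}(v,\cdot)\big)\le\Lambda^CW_2(\mu,\nu)^2.$$

From now on, the measures $\tau_j$ are those of the fixed point.

### 2.3 The Features

**Interpolation.** At level $j$, we extend functions from $V$ to $\Omega$ at a spatial scale proportional to $\rho_j$. For $1\le i\le J$, put $t_i(x,r)=\frac\pi2\theta(\rho_i(x)/(\Lambda^3r))$, and put $t_{J+1}=0$. For $0\le j\le J$, define
$$\chi_j=\cos t_{j+1}\prod_{i=1}^j\sin t_i,\qquad w_j(\Box)=r_\Box^2\int\phi_\Box(x)\,\chi_j(x,r_\Box)^2\,d\mu(x).$$
Since $\sum_j\chi_j^2=1$, we have $\sum_jw_j(\Box)=w_\Box$. For $g:V\to\mathbb R$, let $I_0g$ be the constant $b_2g$, and let
$$I_{j+1}g=I_jg+\sum_\Box\frac{w_j(\Box)}{w_\Box}(\nabla_\Box g)\,\phi_\Box. \tag{6}$$
These operators preserve constants. By (2), $I_{J+1}g=b_{r_0}g$.

**Lemma 2.3.** *For $0\le j\le J$:*

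*(a) $\mathrm{He}(w_j,w'_j)\le\Lambda^CW_2(\mu,\nu)^2$.*

*(b) $\sum_{\Box=(r,v,\hat v)}w_j(\Box)(\mathbf 1_v+\mathbf 1_{\hat v})\le2\tau_j$.*

*(c) If $j<J$ and $w_j(r,v,\hat v)>0$, then $d_{j+1}(v,\hat v)\le C\Lambda^3r^2$.*

**Smoothing.** Let $1\le j\le J$. For $1\le l\le m$, take $P=P_{j,h_l}$. For $l=m+1$, let $P$ have uniform rows. Define
$$P^*(z,y)=\frac{\tau_j(y)P(y,z)}{(\tau_jP)(z)},\qquad A_{j,l}=PP^*,\qquad B_{j,l}=A_{j,1}\cdots A_{j,l},$$
where $B_{j,0}$ is the identity. Each $A_{j,l}$ is a Markov matrix that is reversible for $\tau_j$. The rows of $A_{j,m+1}$ are all equal.

Call a probability vector $Q$ *$s$-local at $v$* for $d_j$ if $\sum_yQ(y)e^{4d_j(v,y)/s}\le e^4$.

**Lemma 2.4.** *The row $A_{j,l}(v,\cdot)$ is $\Lambda h_l$-local at $v$ for $d_j$.*

*Further, let $0\le i\le l\le m$ and $G=A_{j,i+1}\cdots A_{j,l}$. Let $Q$ be $s$-local at $v$ for $d_j$, with $s\ge h_i$. Then:*

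*(a) For every $z$, $|G(v,z)-QG(z)|\le M^C\frac s{h_l}\big(G(v,z)+QG(z)\big)$.*

*(b) For every vector $a$ with sum zero that vanishes outside the support of $Q$,*
$$\sum_z\frac{(aG(z))^2}{QG(z)}\le\min\Big\{1,M^C\frac s{h_l}\Big\}^2\sum_y\frac{a(y)^2}{Q(y)}.$$

**Features.** A *feature* $\alpha$ has a test function $\psi_\alpha$ on $\Omega$ and a weight $w_\alpha$. The features of level $0$ are the cells, with $\psi_\Box=r_\Box^2\phi_\Box$. For $1\le j\le J$, the features of level $j$ are the triples $(j,l,z)$ with $0\le l\le m$ and $z\in V$, where
$$\psi_{j,l,z}=h_l\,I_j\big[B_{j,l}(\cdot,z)\big],\qquad w_{j,l,z}=\tau_j(z).$$
The index set does not depend on $\mu$. Telescoping the products $B_{j,l}$ gives, for every $g:V\to\mathbb R$,
$$I_jg=\text{const}+\sum_{l=0}^m\sum_z\frac{(g-A_{j,l+1}g)(z)}{h_l}\,\psi_{j,l,z}. \tag{7}$$

## 3 Properties of the Features

In Section 3.1, we show that the features of $\mu$ measure the distance from $\mu$ to other distributions. In Section 3.2, we show that each level is a stable combination of earlier ones. The proofs are in Appendix A.2.

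### 3.1 Measuring the Distance

Using the features of $\mu$, define
$$Z_\alpha=\int\psi_\alpha\,d(\mu-\nu),\qquad \mathcal H(\mu,\nu)=\sum_\alpha\mathrm{Hub}_{w_\alpha}(Z_\alpha).$$
Optimality in (5) forces a transport potential to be Lipschitz for $d_j$ outside a set of small $\tau_j$-measure. The differences of its Lipschitz truncations then have small expansions in the features. This gives the lower bound.

**Lemma 3.1.** *If $W_2(\mu,\nu)\ge\delta/2$, then $\mathcal H(\mu,\nu)\ge K^{-C}W_2(\mu,\nu)^2$.*

We need the upper bound only for short moves.

**Lemma 3.2.** *If a plan $\gamma$ between $\mu$ and $\nu$ moves no mass farther than $r_0$, then $\mathcal H(\mu,\nu)\le M^C\int c^2\,d\gamma$.*

### 3.2 Stable Expansions

**Lemma 3.3.** *For each feature $\alpha$ of positive level and each feature $\beta$ of smaller level, there are functions $q^+_{\alpha\beta},q^-_{\alpha\beta}\ge0$ of $\mu$ with the following properties.*

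*(a) $\psi_\alpha=\mathrm{const}+\sum_\beta\dfrac{q^+_{\alpha\beta}-q^-_{\alpha\beta}}{w_\beta}\,\psi_\beta$.*

*(b) $\sum_\alpha(q^+_{\alpha\beta}+q^-_{\alpha\beta})\le M^Cw_\beta$ for every $\beta$.*

*(c) Let $\mathcal D(\mu,\nu)=\mathrm{He}(w,w')+\mathrm{He}(q,q')$, where $w$ lists all feature weights and $q$ lists all $q^\pm_{\alpha\beta}$. If a curve in $\mathcal P_*$ satisfies $W_2(\mu_s,\mu_t)\le|s-t|$ for all $s,t$, then $\mathcal D(\mu_s,\mu_t)\le K^C|s-t|^2$.*

The loss in (b) will be paid at every level, and it does not involve $K$. The loss in (c) will be paid once.

## 4 The Embedding

We replace each $Z_\alpha$ by a Hermitian kernel $\zeta_\alpha(\mu,\nu)$ that is close to $\mathrm iZ_\alpha$. We maintain the following invariant:
$$\zeta_\alpha(\mu,\mu)=0,\qquad e^{-s\zeta_\alpha}\text{ is a positive definite kernel on }\mathcal P_*\text{ for every }s>0. \tag{8}$$
It implies that $\operatorname{Re}\zeta_\alpha\ge0$.

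For a cell, set $\zeta_\Box=\mathrm iZ_\Box=\mathrm i(w_\Box-w'_\Box)$, which satisfies (8). If $\zeta_\beta$ satisfies (8), put $\bar w_\beta=(w_\beta+w'_\beta)/2$ and
$$R^+_\beta=\frac{\sqrt{w_\beta w'_\beta}}{\bar w_\beta+\zeta_\beta}=\sqrt{w_\beta w'_\beta}\int_0^\infty e^{-s\bar w_\beta-s\zeta_\beta}\,ds,\qquad R^-_\beta=\overline{R^+_\beta}.$$
Both kernels are positive definite and equal $1$ on the diagonal. For $\alpha$ of positive level, define recursively
$$\zeta_\alpha=\sum_{\beta,\pm}\Big(\frac{q^\pm_{\alpha\beta}(\mu)+q^\pm_{\alpha\beta}(\nu)}2-\sqrt{q^\pm_{\alpha\beta}(\mu)\,q^\pm_{\alpha\beta}(\nu)}\;R^\pm_\beta\Big). \tag{9}$$
Then $e^{-s\zeta_\alpha}$ is a product $F(\mu)F(\nu)$, with $F$ real, times the exponential of a positive definite kernel. Hence (8) holds by the Schur product theorem.

The kernel $\int_1^\infty e^{-s\bar w_\alpha-s\zeta_\alpha}s^{-2}\,ds$ is also positive definite. Its squared Hilbert distance is
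$$\mathcal N_\alpha=\int_1^\infty\big(e^{-sw_\alpha}+e^{-sw'_\alpha}-2\operatorname{Re}e^{-s\bar w_\alpha-s\zeta_\alpha}\big)\frac{ds}{s^2}.$$
Since $\mathcal D$ is a squared Euclidean distance, there is a map $\Phi_0$ from $\mathcal P_*$ into a Hilbert space with
$$\|\Phi_0(\mu)-\Phi_0(\nu)\|^2=\mathcal D(\mu,\nu)+\sum_\alpha\mathcal N_\alpha. \tag{10}$$
The analysis uses three scalar inequalities, proved in Appendix A.3.

**Lemma 4.1.** *Let $w,w'\in(0,7]$, $q,q'\ge0$ and $\operatorname{Re}\zeta\ge0$. Define $\bar w$, $R^+$ and $\mathcal N$ as above, and put $\Delta=(\sqrt w-\sqrt{w'})^2$. Then:*

*(a) $\Big|\frac{q+q'}2-\sqrt{qq'}R^+-\frac qw\zeta\Big|\le(\sqrt q-\sqrt{q'})^2+C\frac qw\big(\Delta+\mathrm{Hub}_w(\zeta)\big)$.*

*(b) $\mathcal N\le C\big(\Delta+\mathrm{Hub}_w(\zeta)+\log(2+1/\bar w)\operatorname{Re}\zeta\big)$.*

*(c) $\min\{1,\mathrm{Hub}_w(\zeta)\}\le C(\mathcal N+\Delta)$.*

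**Proof of Theorem 1.1.** Fix $\mu,\nu\in\mathcal P_*$. Let $\mathcal H^\zeta=\sum_\alpha\mathrm{Hub}_{w_\alpha}(\zeta_\alpha)$. Let $\mathcal E_j$ be the sum of $|\zeta_\alpha-\mathrm iZ_\alpha|$ over features of level at most $j$, so that $\mathcal E_0=0$. The part of $\mathcal H^\zeta$ that comes from these levels is at most $\min\{\mathcal H^\zeta,\mathcal H+\mathcal E_j\}$.

By Lemma 3.3(a), $Z_\alpha=\sum_\beta(q^+_{\alpha\beta}-q^-_{\alpha\beta})Z_\beta/w_\beta$. Apply Lemma 4.1(a) to each term of (9), with $\overline{\zeta_\beta}$ in the terms with a minus sign. This gives
$$|\zeta_\alpha-\mathrm iZ_\alpha|\le\sum_{\beta,\pm}\Big[\Big(\sqrt{q^\pm_{\alpha\beta}(\mu)}-\sqrt{q^\pm_{\alpha\beta}(\nu)}\Big)^2+C\frac{q^\pm_{\alpha\beta}}{w_\beta}\big(\Delta_\beta+\mathrm{Hub}_{w_\beta}(\zeta_\beta)+|\zeta_\beta-\mathrm iZ_\beta|\big)\Big].$$
Summing over $\alpha$ and using Lemma 3.3(b), we obtain
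$$\mathcal E_{j+1}\le M^C\big(\mathcal E_j+\mathcal D+\min\{\mathcal H,\mathcal H^\zeta\}\big).$$
Since $M^J\le K^5$, it follows that
$$|\mathcal H-\mathcal H^\zeta|\le\mathcal E_J\le K^C\big(\mathcal D+\min\{\mathcal H,\mathcal H^\zeta\}\big). \tag{11}$$

Note that $\sum_\alpha\operatorname{Re}\zeta_\alpha\le\mathcal E_J$. Cells have $\operatorname{Re}\zeta_\alpha=0$, and all other features have $\bar w_\alpha\ge e^{-\Lambda}$ by (1). Therefore (10), (11) and Lemma 4.1(b,c) give
$$K^{-C}\min\{1,\mathcal H\}\le\|\Phi_0(\mu)-\Phi_0(\nu)\|^2\le K^C(\mathcal D+\mathcal H). \tag{12}$$

Now let $\mu,\nu$ be distributions on $\mathcal X$, and put $W=W_2(\mu,\nu)$. Let $\mu_t$ be the law of $(1-t)x+ty$ under an optimal plan. If $|s-t|\le r_0$, the natural plan between $\tilde\mu_s$ and $\tilde\mu_t$ moves no mass farther than $r_0$ and has squared cost at most $|s-t|^2W^2$. By Lemmas 3.2 and 3.3(c) and by (12),
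$$\|\Phi_0(\tilde\mu_s)-\Phi_0(\tilde\mu_t)\|\le K^C|s-t|W.$$
Subdividing $[0,1]$ gives $\|\Phi_0(\tilde\mu)-\Phi_0(\tilde\nu)\|\le K^CW$.

Suppose that $W\ge\delta$. Since $W_2(\mu,\tilde\mu)\le\delta/4$, and likewise for $\nu$, we have $W_2(\tilde\mu,\tilde\nu)\ge W/2\ge\delta/2$. Lemma 3.1 and (12) give $\|\Phi_0(\tilde\mu)-\Phi_0(\tilde\nu)\|\ge K^{-C}W$. The map $\Phi(\mu)=K^{-C}\Phi_0(\tilde\mu)$ has the required properties. ∎

## 5 Consequences for Other Distances

We first specialize the ground space. We then treat $W_p$ and RPW, and determine the exponents $p$ for which they can be sketched.

**The cube and point sets.**

**Corollary 5.1.** *(a) For every $d$, there is a Hilbert-valued map $\Phi$ on the distributions on $[0,1]^d$ such that, for every $\varepsilon>0$ and some $a_{d,\varepsilon}>0$,*
$$a_{d,\varepsilon}W_2(\mu,\nu)^{1+\varepsilon}\le\|\Phi(\mu)-\Phi(\nu)\|\le W_2(\mu,\nu)\qquad\text{for all }\mu,\nu.$$

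*(b) Suppose that $\mathcal X$ has size and aspect ratio $n^{O(1)}$. Under $W_2$, the uniform distributions on $n$-point multisets of $\mathcal X$ embed into Hilbert space with distortion $\exp\big(O((\log n)^{3/4}(\log\log n)^{1/4})\big)$.*

*Proof.* For (a), rescale the cube to unit diameter. Apply Theorem 1.1 with $\delta_i=10^{-4}2^{-i}$ for $i\ge0$, and take the direct sum of the maps with coefficients $1/(i+2)$, each translated to vanish at one fixed distribution. The $i$th map has $D=\delta_i^{-o(1)}$. For (b), distinct distributions are at distance at least $n^{-O(1)}$ times the diameter, so we may take $\delta=n^{-O(1)}$. ∎

For $d\ge3$, part (a) fails with $\varepsilon=0$ (Andoni, Naor and Neiman, 2018).

**The $p$-Wasserstein and RPW distances.** Theorem 1.1 allows any ground metric, so we can apply it to powers and truncations of $c$.

**Theorem 5.2.** *Let $1\le p\le2$ and $k>0$, and suppose that $N$ balls of radius $\min\{1,k\}\delta^7$ cover $\mathcal X$. Then Theorem 1.1 holds with $W_2$ replaced by $W_p^{p/2}$ or by $\Pi_{p,k}^{1/2}$. The lower bounds hold whenever $W_p\ge\delta$ and $\Pi_{p,k}\ge\delta$, respectively.*

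*Proof.* The first claim holds because $W_p^{p/2}$ is the $2$-Wasserstein distance for the metric $c^{p/2}$.

For the second, write $\Pi=\Pi_{p,k}(\mu,\nu)$. For each power of two $\varepsilon\in[\delta/4,1]$, put $r=k\varepsilon^{1-1/p}$. Let $T_\varepsilon$ be the squared $2$-Wasserstein distance for the metric $\min\{1,c/r\}^{p/2}$. Since $r\ge k\delta$, this metric satisfies the covering hypothesis of Theorem 1.1.

If $\Pi<\varepsilon'<\varepsilon$, complete an optimal plan of mass $1-\varepsilon'$ arbitrarily. This gives $T_\varepsilon\le(k\varepsilon'/r)^p+\varepsilon'\le2\varepsilon'$. Hence $\min\{T_\varepsilon,\varepsilon\}\le2\Pi$ in all cases.

Conversely, suppose that $T_\varepsilon\le\varepsilon$. An optimal plan for $T_\varepsilon$ moves at most $\varepsilon$ mass by $r$ or more. The rest has $p$th-power cost at most $\varepsilon r^p=(k\varepsilon)^p$, so $\Pi\le\varepsilon$.

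Apply Theorem 1.1 to each of these metrics. Then use a Gaussian kernel to replace each squared Hilbert distance $t$ by $\varepsilon(1-e^{-t/\varepsilon})$. The result is always at most $2\Pi$, and it is at least $\varepsilon/(2D^2)$ when $\varepsilon<\Pi$. Take the normalized direct sum over the $O(L)$ values of $\varepsilon$. The additional loss $O(\sqrt L)$ is absorbed into $D$. ∎

**Sketching.** A *sketch with approximation $A$ at threshold $R$* maps each distribution separately to a bit string, using shared randomness. From two strings, one must distinguish distance at most $R$ from distance at least $AR$ with probability $2/3$.

**Corollary 5.3.** *In the setting of Theorem 5.2, $W_p$ and $\Pi_{p,k}$ have $O(1)$-bit sketches with approximation $O(D^2)$ at every threshold $R\ge\delta$.*

*Proof.* We use the hash of Datar et al. (2004), reduced to the bit $\lfloor\langle G,\Phi(\mu)\rangle/t+U\rfloor\bmod2$. Here $G$ is a standard Gaussian process on the Hilbert space and $U$ is uniform in $[0,1]$. At Hilbert distance $s$, two bits differ with probability at most $s/t$, and this probability tends to $1/2$ as $s/t\to\infty$. A constant number of repetitions suffices. ∎

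A standard reduction shows that the restriction $p\le2$ is necessary. It includes the Lévy–Prokhorov distance, which equals $\Pi_{\infty,1}$ (Raghvendra, Shirzadian and Zhang, 2024).

**Lemma 5.4.** *Let $2<p\le\infty$ and $2\le A\le n$. At some threshold $R\ge n^{-O(1)}$, sketches with approximation $A$ for $W_p$ or $\Pi_{p,1}$ on $n$-point distributions in $[0,1]$ need $\Omega(n^{1-2/p}/A^2)$ bits.*

*Proof.* For $x,y\in\{0,\dots,t\}^n$, distinguishing $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty=t$ takes $\Omega(n/t^2)$ bits of randomized communication (Bar-Yossef et al., 2004). Put $R=1/(8nt)$, and let $\mu_x$ be uniform on the points $i/(2n)+Rx_i$.

In the first case, $\Pi_{p,1}\le W_p\le R$. In the second, some point of $\mu_x$ is at distance $Rt$ from the support of $\mu_y$. A plan that omits at most $1/(2n)$ mass must move half of its mass, so $W_p\ge\Pi_{p,1}\ge Rt(2n)^{-1/p}$. Take $t=\lceil A(2n)^{1/p}\rceil$. ∎

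## 6 Conclusion

The $2$-Wasserstein distance is a Hilbert space distance up to a subpolynomial factor, with no regularity assumption on the distributions. The same holds for the square root of the RPW distance when $p\le2$.

We do not know whether polylogarithmic distortion is possible, or whether the dependence on the aspect ratio can be removed for $n$-point sets. Our results concern distortion and sketch size, and we have not analyzed running time. Evaluating the sketches in near-linear time is a natural next question.

## References

- E. Acerbi and N. Fusco. Semicontinuity problems in the calculus of variations. *Arch. Ration. Mech. Anal.*, 1984.
- A. Andoni, A. Naor and O. Neiman. Impossibility of sketching of the 3D transportation metric with quadratic cost. *ICALP*, 2016.
- A. Andoni, A. Naor and O. Neiman. Snowflake universality of Wasserstein spaces. *Ann. Sci. Éc. Norm. Supér.*, 2018.
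- Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.
- N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, 2013.
- M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
- M. Datar, N. Immorlica, P. Indyk and V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. *SoCG*, 2004.
- A. Delalande and Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.
- C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.
- G. Goranci, H. Räcke, T. Saranurak and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. *SODA*, 2021.
- B. Haeupler, H. Räcke and M. Ghaffari. Hop-constrained expander decompositions, oblivious routing, and distributed universal optimality. *STOC*, 2022.
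- P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
- J. R. Lee and A. Naor. $L_p$ metrics on the Heisenberg group and the Goemans–Linial conjecture. *FOCS*, 2006.
- C. Letrouit and Q. Mérigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.
- A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.
- OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.
- R. Ostrovsky and Y. Rabani. Low distortion embeddings for edit distance. *J. ACM*, 2007.
- R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.
- S. Raghvendra, P. Shirzadian and K. Zhang. A new robust partial $p$-Wasserstein-based metric for comparing distributions. *ICML*, 2024.
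- W. Wang, D. Slepčev, S. Basu, J. Ozolek and G. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. *Int. J. Comput. Vis.*, 2013.

## A Deferred Proofs

### A.1 Proofs for Section 2

We use two facts. First, $\mathrm{He}(a+b,a'+b')\le\mathrm{He}(a,a')+\mathrm{He}(b,b')$. Second, for any plan $\gamma$ between $\mu$ and $\nu$ and any functions $\xi_s,\xi'_s$, the triangle inequality in $L^2(\gamma)$ gives
$$\mathrm{He}\Big(\big(\textstyle\int\xi_s^2\,d\mu\big)_s,\ \big(\int\xi_s'^2\,d\nu\big)_s\Big)\le\displaystyle\int\sum_s\big(\xi_s(x)-\xi'_s(y)\big)^2\,d\gamma. \tag{13}$$

**Proof of Lemma 2.1.** Let $a_x(v)=(2r-c(x,v))_+$. Entrywise,
$$|a_x^\Lambda-a_y^\Lambda|\le\Lambda\,c(x,y)\,(a_x^{\Lambda-1}+a_y^{\Lambda-1}).$$
Since $\max_va_x(v)\ge r$, Hölder's inequality gives
$$\|a_x^{\Lambda-1}\|_2\le|V|^{1/(2\Lambda)}\|a_x^\Lambda\|_2^{1-1/\Lambda}\le2\|a_x^\Lambda\|_2/r.$$
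The vector $\sqrt{b_r(x,\cdot)}$ is the normalization of $a_x^\Lambda$. The normalizations of two vectors $a,b$ differ by at most $2\|a-b\|/\max\{\|a\|,\|b\|\}$. This proves the first Lipschitz bound.

The second map is a tensor product of two maps of the first kind. The bound on the weights follows from (13) with $\xi_\Box=\xi'_\Box=r_\Box\sqrt{\phi_\Box}$. ∎

**Proof of Lemma 2.2.** Write $\|\mathbf u\|_w^2=\sum_j\|u_j\|_w^2$ and $W=W_2(\mu,\nu)$. Take any $\mathbf u,\mathbf u'\in\mathcal U$. Build $\tau$ from $(\mu,\mathbf u)$ and $\tau'$ from $(\nu,\mathbf u')$.

Apply (13) to the functions $r\sqrt{b_r(\cdot,v)}\,\theta(\rho_{u_j}/r)$, omitting $\theta$ for $j=0$. By Lemma 2.1, by (3), and by the Lipschitz bound on $\rho_{u'_j}$, unrolling (4) gives
$$\sum_j\mathrm{He}(\tau_j,\tau'_j)\le\Lambda^C\big(W^2+\|\mathbf u-\mathbf u'\|_w^2\big). \tag{14}$$

Let $\mathbf y=S_\mu(\mathbf u)$ and $\mathbf y'=S_\nu(\mathbf u')$. Let $d,Y,P$ and $d',Y',P'$ be the objects built from $y_j$ and $y'_j$. For fixed $j,h,v$,
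$$\frac{d'(v,z)-d(v,z)}h=\log\frac{P(v,z)}{P'(v,z)}+Y-Y'.$$
Along the segment $(1-s)\mathbf y+s\mathbf y'$, the distances are at least $(1-s)d+sd'$, by concavity. Substituting these linear functions into (5) can only increase its value, with equality at $s=0$. The resulting function therefore has a nonnegative derivative at $s=0$. Suppressing indices, this says that
$$\sum wy(y-y')+\eta\sum\tau Y\big(Y-Y'+\mathrm{KL}(P\|P')\big)\le0,$$
where $\mathrm{KL}$ is the relative entropy of the rows at $v$.

Add the same inequality with the two problems exchanged, and use the identity
$$(ax-a'x')(x-x')=(\sqrt a\,x-\sqrt{a'}x')^2-xx'(\sqrt a-\sqrt{a'})^2.$$
Since $y,y'\in[0,1]$, $Y,Y'\in[1,\Lambda]$ and $\mathrm{KL}\ge\mathrm{He}$, we obtain
$$\sum(\sqrt w\,y-\sqrt{w'}y')^2+\eta\sum\tau\,\mathrm{He}(P,P')\le J\,\mathrm{He}(w,w')+\eta\Lambda^3\sum_j\mathrm{He}(\tau_j,\tau'_j).$$
Also, $\sqrt w\,|y-y'|\le|\sqrt w\,y-\sqrt{w'}y'|+|\sqrt w-\sqrt{w'}|$. By (14) and Lemma 2.1, for $\eta\le1$,
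$$\|\mathbf y-\mathbf y'\|_w^2+\eta\sum\tau\,\mathrm{He}(P,P')\le\Lambda^CW^2+\eta\Lambda^C\|\mathbf u-\mathbf u'\|_w^2, \tag{15}$$
where $C$ does not depend on $\eta$.

Choose $\eta$ so that $\eta\Lambda^C\le1/4$ and $8\eta\Lambda^4\le1$. Taking $\nu=\mu$ in (15) shows that $S_\mu$ is a contraction, so it has a unique fixed point. Applying (15) and then (14) to the two fixed points proves the stability bound.

It remains to bound $|\tau_J|$. Put $T_j=\sum_{i\ge j}|\tau_i|$. For $j\ge1$, replacing $u_j,\dots,u_J$ by zero is feasible in (5). Hence $\sum_{i\ge j}\|u_i\|_w^2\le\eta\Lambda^3T_j$. By (4) and (3),
$$|\tau_i|\le\frac{|\tau_{i-1}|}K+2\int\rho_i^2\,d\mu\le\frac{|\tau_{i-1}|}K+Cr_0^2+4\Lambda\|u_i\|_w^2.$$
Summing over $i\ge j$ gives $T_j\le(2/K)T_{j-1}+CJr_0^2$. Since $T_0\le7\Lambda$, (1) yields $T_J\le C\Lambda\delta^2$. ∎

**Proof of Lemma 2.3.** We have $r|\chi_j(x,r)-\chi'_j(y,r)|\le\sum_i|\rho_i(x)-\rho'_i(y)|$. Part (a) follows from (13), (3), the Lipschitz bound on $\rho'_i$, and Lemmas 2.1 and 2.2.

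For (b), let $j\ge1$. If $\chi_j(x,r)\ne0$, then $\rho_j(x)>\Lambda^3r$, so $\theta(\rho_j(x)/r)=\theta(\rho_j(x)/(2r))=1$. Sum $\phi_\Box$ over either vertex of the cell and compare with (4). For $j=0$, the bound $\chi_0^2\le1$ suffices.

For (c), the cell contains a point $x$ with $\rho_{j+1}(x)<2\Lambda^3r$. Hence $\rho_{j+1}\le3\Lambda^3r$ at $v$ and $\hat v$, while $c(v,\hat v)\le6r$. ∎

**Proof of Lemma 2.4.** We omit the index $j$. Let $l\le m$, $h=h_l$ and $A=A_l$. Then $P(v,z)\le e^{-d(v,z)/h}$ and $(\tau P)(z)\ge\tau(z)/|V|$. It follows that
$$A(v,y)\le|V|^3K^J\tau(y)e^{-d(v,y)/h}.$$
By (1), $\sum_yA(v,y)e^{d(v,y)/h}\le e^\Lambda$, and Jensen's inequality gives locality. For $l=m+1$, locality follows from $d\le7$ and $h_{m+1}>1$.

Suppose that $Q$ is $s$-local at $v$, that $\log g$ is $\kappa$-Lipschitz, and that $\kappa s\le1$. Jensen's inequality and the bound $|e^x-1|\le|x|e^{|x|}$ give
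$$Qg\ge e^{-\kappa s}g(v),\qquad\sum_yQ(y)\big(g(y)-g(v)\big)^2\le e^4(\kappa s)^2g(v)^2. \tag{16}$$

We claim that if $\log g$ is $\kappa$-Lipschitz, then $\log Ag$ is $C\Lambda\kappa$-Lipschitz. The logarithms of the columns of $P$, and hence of $A$, are $2/h$-Lipschitz. This proves the claim when $\kappa\Lambda h\ge1$.

Otherwise, (16) gives $|\log Ag-\log g|\le C\kappa\Lambda h$, which handles pairs at distance at least $h$. If $d(v,z)\le h$, then (16) gives
$$|Ag(z)-Ag(v)|\le\frac{Cd(v,z)}h\sum_yA(v,y)|g(y)-g(v)|\le C\Lambda\kappa\,d(v,z)\,Ag(v).$$
The same holds with $v$ and $z$ exchanged, which proves the claim.

For $i<l$, the claim and (1) show that the logarithm of each column of $G$ is Lipschitz with constant $\kappa=M^C/h_l$. If $\kappa s\le1$, part (a) follows from (16). So does (b): write $aG(z)=\sum_ya(y)(G(y,z)-G(v,z))$, apply Cauchy–Schwarz, and use $\sum_zG(v,z)=1$.

For every Markov matrix, both inequalities hold with the factor $1$, the second by Cauchy–Schwarz. This covers the case $\kappa s>1$. It also covers $i=l$, where $s\ge h_l$. ∎

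### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** Let $W=W_2(\mu,\nu)$, and let $\gamma$ be an optimal plan.

*Step 1: a regular potential.* By Kantorovich duality, there are continuous $\varphi,\varphi^*$ on $\Omega$ with $\varphi^*(y)-\varphi(x)\le c(x,y)^2$, with equality on the support of $\gamma$. Define
$$f(y)=\min_x\big(\varphi(x)+3c(x,y)^2\big),\qquad \varrho(y)=\min_{(x_0,x_1)\in\operatorname{supp}\gamma}\big(c(y,x_0)+c(x_0,x_1)\big).$$
Since $\varphi^*\le f\le\varphi$, we have $\int f\,d(\nu-\mu)\ge W^2$. The function $f$ is $6$-Lipschitz. The function $\varrho$ is $1$-Lipschitz and at most $2$, with $\int\varrho^2d\mu\le W^2$ and $\int\varrho^2d\nu\le4W^2$.

Let $x$ attain the minimum for $f(y)$, and let $(x_0,x_1)$ attain it for $\varrho(y)$. Then
$$\varphi(x)\ge\varphi^*(x_1)-c(x,x_1)^2\ge\varphi(x_0)-2c(x,y)^2-2c(y,x_1)^2.$$
Comparing this with $f(y)\le\varphi(x_0)+3c(x_0,y)^2$ gives $c(x,y)^2\le5\varrho(y)^2$. Using $x$ as a competitor for $f(z)$, and then exchanging $y$ and $z$, we get
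$$|f(y)-f(z)|\le14\,c(y,z)\big(\varrho(y)+\varrho(z)+c(y,z)\big). \tag{17}$$

*Step 2: Lipschitz truncation.* Set $u^f_\Box=1$ if $\varrho\ge r_\Box$ at every point of the cell, and $u^f_\Box=0$ otherwise. Then $\|u^f\|_w^2\le2W^2$.

Moreover, $\rho_{u^f}\ge\varrho/10$. This is clear where $\varrho(x)<5r_0$. Elsewhere, take the largest scale $r\le\varrho(x)/5$. Every cell of that scale containing $x$ has $u^f_\Box=1$, so $\rho_{u^f}(x)\ge r$.

Put $\hat u_j=\max\{u_j,u^f\}$, with associated objects $\hat d_j\ge d_j$ and $\hat Y\le Y$. By (17), $f$ is $140$-Lipschitz on $V$ for $\hat d_j$. Optimality in (5) gives
$$\eta\sum_{j,h,v}\tau_j(v)(Y^2-\hat Y^2)\le2JW^2.$$
Let $\mathcal B_j$ be the set of $v$ for which $Y-\hat Y\ge1/10$ at level $j$ for some $h$. Then $\tau_j(\mathcal B_j)\le\Lambda^CW^2$.

Take distinct $v,y\notin\mathcal B_j$, and choose $h$ with $10d_j(v,y)\le h<20d_j(v,y)$. Use $\min(a,b)=a+b-\max(a,b)$, and bound the maximum using $\hat d_j\ge d_j$. This gives
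$$\sum_z\min\big\{e^{-\hat d_j(v,z)/h},e^{-\hat d_j(y,z)/h}\big\}\ge(e^{-0.1}+e^{-0.2}-e^{0.1})\sum_ze^{-d_j(v,z)/h}\ge\frac12.$$
Some $z$ is therefore within $\hat d_j$-distance $h\log(2|V|)$ of both $v$ and $y$. Hence $\hat d_j(v,y)\le40\Lambda\,d_j(v,y)$.

By McShane's extension theorem, there is a function $g_j:V\to\mathbb R$ that is $C\Lambda$-Lipschitz for $d_j$ and equals $f$ outside $\mathcal B_j$. Set $g_{J+1}=0$, $\mathcal B_{J+1}=V$ and $\mathcal B_0=\emptyset$. Since $\tau_j\le K\tau_{j+1}$ and $|\tau_J|\le C\Lambda W^2$,
$$\tau_j(\mathcal B_j\cup\mathcal B_{j+1})\le K^CW^2\qquad(0\le j\le J). \tag{18}$$

*Step 3: expansion in features.* Summation by parts gives
$$b_{r_0}f=\text{const}+\sum_{j=1}^JI_j(g_j-g_{j+1})+\sum_{j=0}^J(I_{j+1}-I_j)(f-g_{j+1}). \tag{19}$$

Expand the first sum by (7). The function $g_j-g_{j+1}$ is $C\Lambda$-Lipschitz for $d_j$, so locality bounds its coefficients $a_{j,l,z}$ by $M^C$. It vanishes outside $\mathcal B=\mathcal B_j\cup\mathcal B_{j+1}$. By Jensen's inequality, reversibility and locality,
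$$\sum_z\tau_j(z)a_{j,l,z}^2\le\frac{C\Lambda^2}{h_l^2}\sum_{z\in\mathcal B}\tau_j(z)\sum_yA_{j,l+1}(z,y)\,d_j(z,y)^2\le M^C\tau_j(\mathcal B).$$

Expand the second sum by (6). Call a cell *steep* if $\varrho\ge10^4r_\Box$ at all of its points. The contribution of $f$ on steep cells is $F=\sum_{\Box\text{ steep}}(\nabla_\Box f)\phi_\Box$. By (17),
$$|F(x)|\le\sum_{r\le10^{-4}\varrho(x)}170\,r\varrho(x)\le\varrho(x)^2/20.$$
Hence $|\int F\,d(\nu-\mu)|\le W^2/4$. Remove $F$ from the expansion.

The remaining cell coefficients satisfy $|a_\Box|\le\Lambda^C$. Indeed, (17) gives $|\nabla_\Box f|\le Cr_\Box^2$ on cells that are not steep, and Lemma 2.3(c) gives $|\nabla_\Box g_{j+1}|\le\Lambda^Cr_\Box^2$ whenever $w_j(\Box)>0$.

The steep cells have total weight at most $2W^2$. On any other cell, the $j$th term vanishes unless a vertex of the cell lies in $\mathcal B_{j+1}$. Lemma 2.3(b) and (18) therefore give $\sum_\Box w_\Box|a_\Box|\le K^CW^2$.

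Finally, $|b_{r_0}f-f|\le12r_0\le W^2/8$. Integrating (19) against $\nu-\mu$ shows that the coefficients satisfy
$$X:=\sum_\alpha|a_\alpha Z_\alpha|\ge W^2/2,\qquad|a_\alpha|\le M^C,\qquad\sum_\alpha w_\alpha a_\alpha^2\le K^CW^2.$$
By Cauchy–Schwarz,
$$X^2\le\mathcal H\sum_\alpha a_\alpha^2(w_\alpha+|Z_\alpha|)\le\mathcal H\,(K^CW^2+M^CX)\le K^C\mathcal HX.$$
Thus $\mathcal H\ge K^{-C}W^2$. ∎

**Proof of Lemma 3.2.** For a cell, $Z_\Box=w_\Box-w'_\Box$, so $\mathrm{Hub}_{w_\Box}(Z_\Box)\le C(\sqrt{w_\Box}-\sqrt{w'_\Box})^2$. Lemma 2.1 bounds the sum of these terms.

Fix $j\ge1$, an index $l$, and points $x,y$ with $c(x,y)\le r_0$. Let $s=s(x)$ be the smallest scale with $\rho_j(x)<3\Lambda^3s$. Then $\rho_j(x)\ge8s$, whether or not $s=r_0$. By (4), the vectors
$$\omega_x(v)=s^2\sum_{r\in\{s,2s,4s\}}b_r(x,v)$$
satisfy $\int\omega_x\,d\mu(x)\le\tau_j$.

Put $\vartheta_\Box=\sum_{i<j}w_i(\Box)/w_\Box\in[0,1]$. On a cell of scale $r$ that contains $x$ or $y$, the function $\rho_j$ differs from $\rho_j(x)$ by at most $\Lambda^3r/4$. Such a cell has $\vartheta_\Box=0$ if $r<s$, and $\vartheta_\Box=1$ if $r\ge4s$. By (2) and (6), at both $x$ and $y$,
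$$I_jg=b_{4s}g+\sum_{r_\Box\in\{s,2s\}}\vartheta_\Box(\nabla_\Box g)\phi_\Box.$$

Thus $I_jg(y)-I_jg(x)=\sum_va(v)g(v)$ for a vector $a$ with sum zero. Its support lies within $9s$ of $x$, and so has $d_j$-diameter at most $C\Lambda^3s^2$. Apply the inequality $|t'-t|\le2\sqrt t\,|\sqrt{t'}-\sqrt t|+(\sqrt{t'}-\sqrt t)^2$ to each $b_{4s}(\cdot,v)$ and each $\phi_\Box$. By Cauchy–Schwarz and Lemma 2.1, there is a vector $\xi_{xy}\ge0$ with
$$s^2|a(v)|\le\sqrt{\omega_x(v)\xi_{xy}(v)}+\xi_{xy}(v),\qquad|\xi_{xy}|\le C\Lambda^2c(x,y)^2.$$

Let $g=B_{j,l}(\cdot,z)$. Subtract its minimum over the support of $a$, and apply Lemma 2.4(a) with $Q$ the unit mass at a minimizer. This gives
$$|\psi_{j,l,z}(y)-\psi_{j,l,z}(x)|\le M^Cs^2\sum_v|a(v)|B_{j,l}(v,z).$$
Put $\Xi_z=\int(\xi_{xy}B_{j,l})(z)\,d\gamma$. Integrate, and use Cauchy–Schwarz and $\tau_jB_{j,l}=\tau_j$, to obtain
$$|Z_{j,l,z}|\le M^C\Big(\sqrt{\tau_j(z)\Xi_z}+\Xi_z\Big).$$
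Hence $\mathrm{Hub}_{\tau_j(z)}(Z_{j,l,z})\le M^C\Xi_z$. Since $\sum_z\Xi_z\le C\Lambda^2\int c^2d\gamma$, summing over $z$, $l$ and $j$ proves the lemma. ∎

**Proof of Lemma 3.3.** Fix $0\le j<J$. We expand the features of level $j+1$ in the cells and, if $j\ge1$, the features of level $j$. Summing the resulting bounds over $j$ costs a factor of at most $\Lambda$.

To each such $\beta$ we attach a mass $\omega_\beta\le w_\beta$, a length $\sigma_\beta\ge h_0$, and a probability vector $Q_\beta$:

| Feature $\beta$ | $\omega_\beta$ | $\sigma_\beta$ | $Q_\beta$ |
|---|---|---|---|
| cell $(r,v,\hat v)$ | $w_j(\beta)$ | $r^2$ | $\mathbf 1_{\hat v}$ |
| $(j,i,v)$ | $\tau_j(v)$ | $h_i$ | $A_{j,i+1}(v,\cdot)$ |

Put $S_\beta=\mathbf 1_v+Q_\beta$ and $T_\beta=\mathbf 1_v-Q_\beta$. If $\omega_\beta>0$, then $Q_\beta$ is $M^C\sigma_\beta$-local at $v$ for $d_{j+1}$. This follows from Lemmas 2.3(c) and 2.4, since $d_{j+1}\le d_j$. By Lemma 2.3(b) and reversibility,
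$$\sum_\beta\omega_\beta S_\beta\le2\Lambda\tau_j\le2\Lambda K\tau_{j+1}. \tag{20}$$

Write $A_i=A_{j+1,i}$ and $B_i=B_{j+1,i}$. By Lemma 2.4(a), there is a constant $C_1\ge1$ such that, whenever $\omega_\beta>0$,
$$|T_\beta B_i(z)|\le M^{C_1}\frac{\sigma_\beta}{h_i}\,S_\beta B_i(z)\qquad(0\le i\le m). \tag{21}$$
For $\alpha=(j+1,l,z)$, define
$$G^\pm_{\alpha\beta}=M^{C_1}S_\beta B_l(z)\pm\frac{h_l}{2\sigma_\beta}T_\beta B_l(z),\qquad q^\pm_{\alpha\beta}=\omega_\beta G^\pm_{\alpha\beta}.$$
All other $q^\pm_{\alpha\beta}$ are zero. When $\omega_\beta>0$, (21) gives $G^\pm_{\alpha\beta}\ge S_\beta B_l(z)\ge0$.

Part (a) is (6) followed by (7), applied to $g=h_lB_l(\cdot,z)$. Part (b) follows from $\sum_zS_\beta B_l(z)=2$.

*Proof of (c).* The bound on the feature weights follows from Lemmas 2.1 and 2.2. Along the curve, $\mathbf u$, $\tau$, $\sqrt{\omega_\beta}$ and all our matrices are Lipschitz in $t$. Each $S_\beta B_l(z)$ is either identically zero or bounded away from zero. Hence
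$$\sqrt{q^\pm_{\alpha\beta}}=\sqrt{\omega_\beta}\,\sqrt{\max\{G^\pm_{\alpha\beta},S_\beta B_l(z)\}}$$
is Lipschitz too. It suffices to bound its derivative almost everywhere.

For a nonnegative vector $a$ depending on $t$, let $\mathcal I(a)=\sum_{a_s>0}\dot a_s^2/a_s$ be its Fisher information. Taking a marginal does not increase $\mathcal I$. A measure $a(v)Q(v,y)$ on pairs, with $Q$ Markov, has information $\mathcal I(a)+\sum_va(v)\mathcal I(Q(v,\cdot))$.

By Lemma 2.2, the measure $\tau(v)P(v,z)$ has information at most $\Lambda^C$ at every level. Reading the chain rule in the other order gives $\sum_z(\tau P)(z)\,\mathcal I(P^*(z,\cdot))\le\Lambda^C$. The measure $\tau(v)P(v,z)P^*(z,y)$ therefore has information at most $\Lambda^C$. Summing out $z$, we find that every smoothing matrix $A$ and the measure $\tau$ of its level satisfy
$$\sum_v\tau(v)\,\mathcal I(A(v,\cdot))\le\Lambda^C. \tag{22}$$
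Together with Lemmas 2.2 and 2.3(a), this gives
$$\mathcal I(\omega)+\sum_\beta\omega_\beta\,\mathcal I(Q_\beta)\le\Lambda^C. \tag{23}$$

Fix $l$ and a feature $\beta$ with $\omega_\beta>0$, and omit the index $\beta$. Put $\iota_i(y)=\mathcal I(A_i(y,\cdot))$. We have
$$\dot B_l=\sum_{i=1}^lB_{i-1}F_i,\qquad F_i=\dot A_iA_{i+1}\cdots A_l.$$
Lemma 2.4(b), applied to the row $A_i(y,\cdot)$, gives
$$\sum_z\frac{F_i(y,z)^2}{(A_i\cdots A_l)(y,z)}\le M^C\Big(\frac{h_i}{h_l}\Big)^2\iota_i(y). \tag{24}$$
By (21) and $h_i=Mh_{i-1}$,
$$|S\dot B_l(z)|+\frac{h_l}\sigma|T\dot B_l(z)|\le M^C\sum_{i=1}^l\frac{h_l}{h_i}\sum_ySB_{i-1}(y)\,|F_i(y,z)|.$$
Apply Cauchy–Schwarz, using $\sum_ySB_{i-1}(y)(A_i\cdots A_l)(y,z)=SB_l(z)$. The factors $h_l/h_i$ cancel against (24), and we get
$$\sum_z\frac{\big(|S\dot B_l(z)|+\frac{h_l}\sigma|T\dot B_l(z)|\big)^2}{SB_l(z)}\le M^C\sum_{i=1}^lSB_{i-1}\iota_i.$$

The other terms of $\dot G^\pm$ come from $\dot S=\dot Q=-\dot T$. By Lemma 2.4(b),
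$$\Big(1+\frac{h_l}\sigma\Big)^2\sum_z\frac{(\dot QB_l(z))^2}{SB_l(z)}\le M^C\,\mathcal I(Q).$$
Since $G^\pm\ge SB_l(z)$ and $\sum_zG^\pm\le M^C$, the product rule for $q^\pm=\omega G^\pm$ gives
$$\mathcal I(q)\le M^C\Big(\mathcal I(\omega)+\sum_\beta\omega_\beta\,\mathcal I(Q_\beta)+\sum_{i=1}^m\sum_\beta\omega_\beta S_\beta B_{i-1}\iota_i\Big).$$
The first two terms are bounded by (23). For the third, use (20), the identity $\tau_{j+1}B_{i-1}=\tau_{j+1}$, and (22). Thus $\mathcal I(q)\le K^C$. Since $\mathcal I(q)=4\|\frac d{dt}\sqrt q\|_2^2$ almost everywhere, integration proves (c). ∎

### A.3 Proofs for Section 4

**Proof of Lemma 4.1.** We use the bounds
$$|\bar w+\zeta|\ge(\bar w+|\zeta|)/\sqrt2,\qquad w,\Delta\le2\bar w,\qquad(w-\bar w)^2\le\Delta\bar w.$$

(a) We have
$$1-R^+=\frac{\zeta+\Delta/2}{\bar w+\zeta},\qquad w(1-R^+)-\zeta=\frac{w\Delta/2+(w-\bar w)\zeta-\zeta^2}{\bar w+\zeta}.$$
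Hence $w|1-R^+|^2$ and $|w(1-R^+)-\zeta|$ are both at most $C(\Delta+\mathrm{Hub}_w(\zeta))$. The expression to be bounded equals
$$\tfrac12(\sqrt q-\sqrt{q'})^2+\sqrt q\,(\sqrt{q'}-\sqrt q)(1-R^+)+\frac qw\big(w(1-R^+)-\zeta\big).$$
The middle term has modulus at most $\frac12(\sqrt q-\sqrt{q'})^2+\frac12q|1-R^+|^2$. This proves (a).

(b) Write
$$\mathcal N=\int_1^\infty\big(e^{-sw/2}-e^{-sw'/2}\big)^2\frac{ds}{s^2}+2\int_1^\infty e^{-s\bar w}\big(1-\operatorname{Re}e^{-s\zeta}\big)\frac{ds}{s^2}.$$
The derivative of $w\mapsto e^{-sw/2}/s$ has norm $1/(2\sqrt w)$ in $L^2(0,\infty)$, so the first integral is at most $\Delta$. In the second, use
$$1-\operatorname{Re}e^{-s\zeta}\le s\operatorname{Re}\zeta+\min\{2,s^2|\zeta|^2\}.$$
These two terms contribute at most $C\log(2+1/\bar w)\operatorname{Re}\zeta$ and $C\min\{|\zeta|,|\zeta|^2/\bar w\}$, respectively.

(c) If $|\zeta|>1$, then $\int_1^5(1-\operatorname{Re}e^{-s\zeta})\,ds\ge4-2/|\zeta|\ge2$, so $\mathcal N\ge1/C$.

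Otherwise, let $s_0=\max\{1,1/(\bar w+|\zeta|)\}$. On $[s_0,2s_0]$ we have $s\bar w\le14$ and $s|\zeta|\le2$, and therefore
$$1-\operatorname{Re}e^{-s\zeta}\ge\tfrac12|1-e^{-s\zeta}|^2\ge s^2|\zeta|^2/C.$$
Hence $\mathrm{Hub}_{\bar w}(\zeta)\le C\mathcal N$. If $\bar w\le4w$, this proves (c). If $\bar w>4w$, then $\bar w\le C\Delta$, and
$$\mathrm{Hub}_w(\zeta)\le|\zeta|\le\mathrm{Hub}_{\bar w}(\zeta)+\bar w\le C(\mathcal N+\Delta).\qquad∎$$
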